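# The Envelope Theorem and Its Exceptional Set, with Choice-Dependent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The envelope theorem of Marimon and Werner (2021) gives the directional derivatives of a value function when the Lagrangian has a saddle-point at every parameter. We weaken its hypotheses and strengthen its conclusion. Multipliers may vary continuously with the choice. We require that the data and their derivatives in the parameter be continuous, and that saddle-points exist in this wider sense and satisfy two compactness conditions. The max-min formula continues to hold. We also prove it for continuously differentiable quasi-concave programs under a constraint qualification and a compactness condition, where ordinary saddle-points need not exist. Under our hypotheses the classical envelope formula holds at *some* saddle-point wherever the value function is differentiable. It holds at *every* saddle-point outside an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces, each the graph of the value of a zero-sum game. Conversely, every such set is the exceptional set of a problem in our class. With one or two parameters the description is explicit, and it is exact already under Marimon and Werner's hypotheses.

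*Keywords:* Envelope theorem, Saddle-points, Quasi-concave programming, Singular sets, Euler equations.

*JEL Classification:* C60, C61.

## 1 Introduction

The classical envelope formula equates the gradient of the value function with the gradient of the Lagrangian in the parameter, evaluated at a solution and a multiplier. With several solutions or multipliers the formula offers several candidates, and the value function may have a kink. Marimon and Werner (2021), henceforth MW, showed that directional derivatives still exist and are given by a max-min of the candidates over saddle-points. They used this to explain why multipliers generated by a Bellman equation may violate the Euler equations.

Their theorem leaves two issues open. It assumes that the Lagrangian has a saddle-point, which can fail even for quasi-concave programs. And it does not say how large the set of parameters is at which the candidates disagree.

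This paper makes three contributions. First, we allow multipliers to depend on the choice, and prove an envelope theorem that contains MW's Theorem 1 and bounds the set of disagreement. The parameters at which the candidates span an affine space of dimension at least $j$ lie on countably many Lipschitz surfaces of codimension $j$, of a particular kind (Theorem 1). Second, we obtain the max-min formula for smooth quasi-concave programs under a constraint qualification and a compactness condition, with neither solutions nor multipliers unique (Theorem 2). Third, we show that our description of the exceptional sets is exact (Theorems 3 and 4).

The max-min formula goes back to Danskin (1967) and, for concave programs, to Gol'shtein (1972); see also Bonnans and Shapiro (2000, Theorem 4.24) and Milgrom and Segal (2002). Its version for abstract saddle-point problems is due to Correa and Seeger (1985), and part (i) of our Theorem 1 follows their argument. Without concavity, the Mangasarian–Fromovitz condition yields only bounds (Gauvin and Dubeau (1982); for recent refinements see Bai and Ye (2023) and Mao and Ye (2026)). Exact formulas are known under unique multipliers, constant rank (Janin (1984)), or second-order conditions (Rockafellar (1984)). We have not found one under quasi-concavity. Generalized multipliers are an old idea: Gould (1969) uses nonlinear prices, Putinar (1993) uses polynomial multipliers, and Jeyakumar and Mond (1992) rescale gradient inequalities by positive functions.

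The model for our results on exceptional sets is the theorem of Zajíček (1979), completed by Pavlica (2004), on the non-differentiability sets of convex functions. Alberti, Ambrosio and Cannarsa (1992) and Duda and Zajíček (2013) treat semiconvex functions, which covers maximization over a fixed compact set. Moving constraints produce concave kinks alongside convex ones, and those results no longer apply. For concave programs with one parameter, Milgrom and Segal (2002, Corollary 5) obtain the envelope formula almost everywhere along any selection of saddle-points. Bolte, Pauwels and Traoré (2026) obtain it almost everywhere along paths for non-concave programs with definable (for example, semialgebraic) data and a constraint qualification. We assume no definability, and neither their result nor ours contains the other.

Section 2 presents the envelope theorems and two examples. Section 3 gives the converse results and an application to dynamic programming. The proofs of the theorems are in the appendix.

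## 2 The Envelope Theorem

We study the problem

$$V(x)=\max_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad h_i(x,y)\ge 0,\quad i=1,\dots,k. \tag{1}$$

The parameter ranges over an open set $X\subset\mathbb R^m$, and $Y$ is a metric space. Throughout, $f$, $h$, $D_xf$ and $D_xh$ are continuous on $X\times Y$. The solution set is $Y^*(x)$. In addition to these continuity requirements, MW assume:

**A1.** $Y$ is a convex subset of $\mathbb R^n$.

**A2.** The feasible set is compact at each $x$.

**A3.** The feasible set is a continuous correspondence of $x$.

**A4.** For each $x$ and $i$, constraint $i$ is slack at some feasible choice.

**A5.** At each $x$, the function $f+\lambda h$ has a saddle-point in $Y\times\mathbb R^k_+$.

A *family of schedules* consists of a metric space $Z$ and a continuous map $\lambda:Y\times Z\to\mathbb R^k_+$, such that every constant function with value in $\mathbb R^k_+$ is one of the functions $\lambda(\cdot,z)$. Its Lagrangian is

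$$L(x,y,z)=f(x,y)+\lambda(y,z)h(x,y). \tag{2}$$

We say that $z$ *supports* $x$ if $L(x,y,z)\le V(x)$ for all $y\in Y$. The saddle-points of $L(x,\cdot,\cdot)$, with $y$ maximizing and $z$ minimizing, are exactly the pairs of a solution and a supporting $z$. Indeed, such a pair $(y^*,z^*)$ satisfies $L(x,y,z^*)\le V(x)\le L(x,y^*,z)$ for all $y,z$. Conversely, at a saddle-point the constant schedules force $y^*$ to be feasible and the saddle value to be $f(x,y^*)$, so $y^*$ is a solution and $z^*$ supports $x$.

Our main theorem applies to any function $L$ on $X\times Y\times Z$, whether or not it has the form (2). We write $S(x)=Y^*(x)\times Z^*(x)$ for its set of saddle-points, which is always a product, and $V(x)$ for the saddle value. The conditions are:

**B1.** $Y$ and $Z$ are metric spaces, and $L$ and $D_xL$ are continuous.

**B2.** Each point of $X$ has a neighborhood on which $S(x)$ always meets one fixed compact set.

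**B3.** The set $\bigcup_{x}S(x)$ is covered by countably many compact sets.

Conditions A1–A5 imply B1–B3 for the family $Z=\mathbb R^k_+$ of constant schedules, because $S$ is then compact-valued and upper hemi-continuous (MW, Lemma 1). Conditions B1–B3 do not require a Slater point, and the feasible sets and multiplier sets may be unbounded.

Define the set of *envelope gradients* and the *exceptional sets* by

$$E(x)=\{D_xL(x,s):s\in S(x)\},\qquad \Sigma_j=\{x\in X:\dim E(x)\ge j\},$$

where $\dim$ is the dimension of the affine hull and $1\le j\le m$.

A function on $\mathbb R^r$ is a *game value* if it is the saddle value of a problem that satisfies B1, has compact $Y$ and $Z$, and has a saddle-point at every parameter in $\mathbb R^r$. A *surface of codimension $j$* is a set that, in suitable linear coordinates $x=(u,w)\in\mathbb R^j\times\mathbb R^{m-j}$, is a graph $u=\psi(w)$ whose components $\psi_i$ are game values. For $j=m$ it is a point. A set is *$j$-thin* if countably many such surfaces cover it. Game values are locally Lipschitz by (i) below, so a $j$-thin set has $\sigma$-finite $(m-j)$-dimensional Hausdorff measure.

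**Theorem 1.** *Suppose that B1–B3 hold.*

*(i) $V$ is locally Lipschitz. For every $x\in X$ and $d\in\mathbb R^m$, the directional derivative exists and*

$$V'(x;d)=\max_{y\in Y^*(x)}\inf_{z\in Z^*(x)}D_xL(x,y,z)\,d=\min_{z\in Z^*(x)}\sup_{y\in Y^*(x)}D_xL(x,y,z)\,d. \tag{3}$$

*(ii) If $V$ is differentiable at $x$, then $DV(x)=D_xL(x,s)$ for some $s\in S(x)$.*

*(iii) Each $\Sigma_j$ is an $F_\sigma$ set and is $j$-thin. At each $x\notin\Sigma_1$, $V$ is strictly differentiable and $DV(x)=D_xL(x,s)$ for every $s\in S(x)$.*

*(iv) Let $t\mapsto x(t)$ be a path in $X$. For all but countably many of the $t$ at which $\dot x(t)$ exists,*

$$\frac{d}{dt}V(x(t))=D_xL(x(t),s)\,\dot x(t)\quad\text{for every }s\in S(x(t)).$$

With $m=1$ and constant schedules, part (i) gives MW's Theorem 1. Part (iii) then adds that every saddle-point yields the derivative, except at countably many parameters. Part (iv) applies even to paths that never leave $\Sigma_1$. Along an absolutely continuous path it gives the integral form of the envelope formula, for an arbitrary selection of saddle-points. The first sentence of (iii) does not use B2.

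We turn to quasi-concave programs in the sense of Arrow and Enthoven (1961). Let $Y\subset\mathbb R^n$ be open. For a feasible $y$, let $KT(x,y)$ be the set of $\lambda\in\mathbb R^k_+$ with $\lambda h(x,y)=0$ and $D_yf+\lambda D_yh=0$. If $f$ and $h$ are differentiable in $y$ at $(x,y)$, then

$$(y,z)\in S(x)\quad\Longrightarrow\quad\lambda(y,z)\in KT(x,y). \tag{4}$$

To see this, note that $L(x,y,z)=f(x,y)$ gives complementary slackness. The terms of (2) for slack constraints are non-negative near $y$ and zero at $y$, so $y$ remains a local maximizer when they are deleted. For a binding constraint, $\lambda_i(\cdot,z)h_i(x,\cdot)$ is differentiable at $y$ with gradient $\lambda_i(y,z)D_yh_i$, because $h_i(x,y)=0$ and $\lambda_i$ is continuous.

The *Mangasarian–Fromovitz condition* holds at $(x,y)$ if some vector $w$ has $D_yh_i(x,y)w>0$ for all binding $i$. We replace A2–A3 with a weaker condition:

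**C.** Each point of $X$ has a neighborhood on which $Y^*(x)$ always meets one fixed compact subset of $Y$.

**Theorem 2.** *Let $Y\subset\mathbb R^n$ be open and convex, let $f$ and $h$ be continuously differentiable on $X\times Y$, and let C hold.*

*(a) Fix $x$. If $f(x,\cdot)$ and all $h_i(x,\cdot)$ are quasi-concave, and the Mangasarian–Fromovitz condition holds at each $y\in Y^*(x)$, then for every $d$*

$$V'(x;d)=\max_{y\in Y^*(x)}\ \min_{\lambda\in KT(x,y)}\big[D_xf(x,y)+\lambda D_xh(x,y)\big]d. \tag{5}$$

*(b) Suppose that $f(x,\cdot)$ and all $h_i(x,\cdot)$ are quasi-concave for every $x$, and that A4 holds. Suppose also that $D_yf\ne0$ wherever $f(x,y)=V(x)$, and that $D_yh_i\neq0$ wherever $h_i=0$. Then there is a family of schedules satisfying B1–B3 such that*

$$\{(y,\lambda(y,z)):(y,z)\in S(x)\}=\{(y,\lambda):y\in Y^*(x),\ \lambda\in KT(x,y)\}$$

*for every $x$. Hence Theorem 1 applies, with envelope gradients computed from all solutions and all their Kuhn–Tucker multipliers.*

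The proof of (a) uses quasi-concavity only near the solutions. It cannot simply be dropped. Following Gauvin and Tolle (1977), maximize $y_2$ subject to $y_2\le x-y_1^2$ and $y_2\le y_1^2$. Then $V'(0;1)=1/2$, whereas the right side of (5) is $0$.

**Example 1.** *(No ordinary saddle-point)* Maximize the average product $y_2/y_1$ on $Y=\{y\in\mathbb R^2:y_1>0\}$ subject to

$$y_2\le y_1+x_1,\qquad y_2\le(1+x_2)y_1,\qquad 1\le y_1\le2.$$

Theorem 2 applies. At $x=0$ the solutions are $(t,t)$ with $t\in[1,2]$, and the multipliers of the first two constraints satisfy $\lambda_1+\lambda_2=1/t$. No multiplier is common to all solutions, so A5 fails. The constant rank condition fails too. Formula (5) gives $V'(0;d)=\max_t\min\{d_1/t,d_2\}$, in agreement with

$$V(x)=1+\min\{\max\{x_1,x_1/2\},\,x_2\}.$$

This function has both convex and concave kinks. The set $\Sigma_1$ consists of three rays, $\Sigma_2=\{0\}$, and $E(0)$ is a triangle.

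**Example 2.** *(Differentiability does not imply agreement)* Maximize $y_2$ on $[-1,1]^2$ subject to $y_2\le xy_1$ and $y_2\le-xy_1$, where $|x|<1$. Conditions A1–A5 hold and $V\equiv0$, but $E(0)=[-1,1]$. Thus "some" in Theorem 1(ii) cannot be replaced by "every". Bolte, Pauwels and Traoré (2026, Example 2.7) exhibit the same phenomenon with Kuhn–Tucker multipliers.

## 3 The exceptional set

This section first shows that Theorem 1(iii) cannot be improved. It then specializes to constant multipliers, and finally considers dynamic programming.

### 3.1 The converse

**Theorem 3.** *Let $1\le j\le m$ and $N\subset X$. The following are equivalent:*

*(a) $N=\Sigma_j$ for some saddle-point problem satisfying B1–B3.*

*(b) $N$ is an $F_\sigma$ set and is $j$-thin.*

*(c) There is a problem (1), with a family of schedules satisfying B1–B3, such that $\Sigma_1=\Sigma_j=N$ and $N$ is the set of points at which $V$ is not differentiable.*

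Game values thus play the role that differences of convex functions play in Zajíček's theorem.

### 3.2 Constant multipliers

A function $\psi:\mathbb R\to\mathbb R$ is *semismooth* if it is locally Lipschitz, has one-sided derivatives everywhere, and its right derivative is right-continuous and its left derivative is left-continuous. A *semismooth curve* is, in suitable linear coordinates, the graph of a map $\mathbb R\to\mathbb R^{m-1}$ with semismooth components.

**Theorem 4.** *Among problems (1) that satisfy A1–A5, with constant multipliers:*

*(a) the sets $\Sigma_m$ are exactly the countable subsets of $X$;*

*(b) for $m\ge2$, the sets $\Sigma_{m-1}$ are exactly the $F_\sigma$ subsets of $X$ covered by countably many semismooth curves.*

*In both cases the problem can be chosen so that the given set also equals $\Sigma_1$ and is the set of points at which $V$ is not differentiable.*

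For $m\le2$ this determines all the possible sets $\Sigma_j$ under MW's own hypotheses.

### 3.3 Envelope selection

MW's envelope selection condition coordinates the multipliers chosen at successive dates so that the Euler equations hold. Theorem 1 bounds the set of states at which such coordination can be needed, without concavity of the value function. Let $F$ and $h$ be continuously differentiable on $X\times X$, and let a continuous $V$ solve

$$V(x)=\max_{y\in X}\{F(x,y)+\beta V(y)\}\quad\text{s.t.}\quad h(x,y)\ge0.$$

**Corollary 1.** *Suppose that this problem satisfies B1–B3 for some family of schedules. Choose arbitrary $(x_{t+1},z_{t+1})\in S(x_t)$ for $t\ge0$, and put $\lambda_{t+1}=\lambda(x_{t+1},z_{t+1})$. The Euler equation*

$$D_yF(x_t,x_{t+1})+\lambda_{t+1}D_yh(x_t,x_{t+1})+\beta\big[D_xF(x_{t+1},x_{t+2})+\lambda_{t+2}D_xh(x_{t+1},x_{t+2})\big]=0$$

*holds whenever $x_{t+1}$ lies outside the $1$-thin set $\Sigma_1$.*

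*Proof:* By Theorem 1(iii), $V$ is differentiable at $x_{t+1}$ and its gradient is the term in brackets. Apply (4) with $f=F+\beta V$. $\square$

With a scalar state, selection can therefore matter at only countably many states. An optimal path may nevertheless stay at such a state, as in MW's Example 5.

## 4 Conclusions

The max-min envelope formula does not require constant multipliers. Letting them vary with the choice brings regular quasi-concave programs within the saddle-point method. Under B1–B3 the classical formula holds at every saddle-point outside a thin set, and the sets that can occur are exactly those of Theorem 3.

Two limitations remain. The data must still be continuously differentiable in the parameter. And for constant multipliers with $j\le m-2$, we prove that $\Sigma_j$ is a $j$-thin $F_\sigma$ set, but we do not determine which such sets occur.

# Appendix

## A Proof of Theorem 1

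For a compact metric space $K$, let $\Delta(K)$ be the set of probability measures on $K$ with the weak topology. It is convex, compact and metrizable. We use the minimax theorem in the following form: a continuous concave-convex function on a product of two non-empty compact convex sets has a saddle-point (Sion (1958)).

**Lemma 1.** *Let $K$ be a compact metric space. Let $v:K\to\mathbb R$, $\pi:K\to\mathbb R^r$ and $\gamma:K\times K\to\mathbb R^r$ be continuous, with*

$$v(q)\ge v(p)+\gamma(p,q)\,(\pi(q)-\pi(p))\quad\text{for all }p,q\in K.$$

*Then $v=\psi\circ\pi$ for some game value $\psi$ on $\mathbb R^r$.*

*Proof:* Put $M(w,p,q)=v(p)+\gamma(p,q)(w-\pi(p))$, and extend it bilinearly to $\Delta(K)\times\Delta(K)$. The extension satisfies B1 and has a saddle-point for every $w$. Let $\psi(w)$ be its value. If $w=\pi(p_0)$, then $M(w,p,p_0)\le v(p_0)=M(w,p_0,q)$ for all $p,q$. Hence $\psi(w)=v(p_0)$. $\square$

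**Proof of Theorem 1:** For $a,b$ in a ball contained in $X$, put

$$G(a,b;y,z)=\int_0^1D_xL(a+t(b-a),y,z)\,dt.$$

This function is continuous and symmetric in $(a,b)$, and it equals $D_xL(a,y,z)$ when $a=b$. Let $(y,z)\in S(a)$ and $(y',z')\in S(b)$. Then $V(b)\ge L(b,y,z')$ and $V(a)\le L(a,y,z')$. Subtracting, and then exchanging the roles of $a$ and $b$, we obtain

$$G(a,b;y,z')(b-a)\le V(b)-V(a)\le G(a,b;y',z)(b-a). \tag{6}$$

By B1, $S$ has a closed graph. We may take the compact set in B2 to be a product, denoted by $C$.

*Part (i).* Choosing both saddle-points in $C$, inequality (6) shows that $V$ is locally Lipschitz. Fix $x$ and $d$, and write $A(s)=D_xL(x,s)$. Let $t_n\downarrow0$, let $(y_n,z_n)\in S(x+t_nd)\cap C$, and put $\theta_n=[V(x+t_nd)-V(x)]/t_n$. Every subsequence has a further subsequence along which $(y_n,z_n)$ tends to some $(\bar y,\bar z)\in S(x)\cap C$. Along it, (6) gives

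$$A(y,\bar z)d\le\liminf\theta_n\le\limsup\theta_n\le A(\bar y,z)d\quad\text{for all }(y,z)\in S(x).$$

Taking $(y,z)=(\bar y,\bar z)$ shows that $\theta_n\to A(\bar y,\bar z)d$. The same inequalities then show that $(\bar y,\bar z)$ is a saddle-point of $A(\cdot)d$ on $S(x)$. Since a saddle value is unique, the whole sequence converges and (3) holds.

The argument used only B1–B2, and it proves two further facts. First,

$$D_xL(x+t_nd,y_n,z_n)\,d\to V'(x;d). \tag{7}$$

Second, the *derived problem* $(d,s)\mapsto A(s)d$ on $\mathbb R^m\times S(x)$ itself satisfies B1–B2, and its value is $V'(x;\cdot)$.

*Part (ii).* We differentiate repeatedly, as in Nesterov (2005); Song and Barton (2024) use that device for convex programs. Let $\phi=DV(x)$ and $S_0=S(x)$. Suppose that the problem $(d,s)\mapsto A(s)d$ on a product set $S_{l-1}$ satisfies B1–B2 and has value $\phi d$ for every $d$. This is true for $l=1$. Let $S_l\subset S_{l-1}$ be its set of saddle-points at the unit vector $d=e_l$. Then $A(s)e_l=\phi e_l$ on $S_l$.

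Its derived problem at $e_l$ is $(d,s)\mapsto A(s)d$ on $S_l$. By part (i), this problem satisfies B1–B2, and its value is the directional derivative of a linear function, namely $\phi d$ again. By induction $S_m$ is non-empty, and $A(s)=\phi$ on $S_m$.

*Part (iii).* Suppose that $E(x)=\{\phi\}$ and $a_n,b_n\to x$. Choose saddle-points at $a_n$ and $b_n$ in $C$. Their cluster points lie in the product set $S(x)$, so both vectors $G$ in (6) tend to $\phi$. Therefore $V(b_n)-V(a_n)=\phi(b_n-a_n)+o(|b_n-a_n|)$, which is strict differentiability.

By B3 there are compact sets $C_1\subset C_2\subset\cdots$ that cover all saddle-points. Let $T_n$ be the set of tuples $p=(a,s_0,\dots,s_j)$ such that $s_i\in S(a)\cap C_n$ and the vectors $D_xL(a,s_i)$ are affinely independent. It is a relatively open subset of a closed subset of $X\times C_n^{j+1}$, so it is locally compact and separable. The set $\Sigma_j$ is the union of the projections of the $T_n$ on $X$.

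We show that each $\bar p\in T_n$ has a compact neighborhood $K$ in $T_n$ whose projection lies in a surface of codimension $j$. Countably many such neighborhoods cover $T_n$, and their projections are compact, so this will prove (iii).

Let $\phi_0,\dots,\phi_j$ be the envelope gradients at $\bar p$. Choose linear coordinates $(u,w)$ with $u_i(x)=(\phi_i-\phi_0)x$ for $i=1,\dots,j$, and express gradients in these coordinates. For $p=(a,(y_i,z_i)_i)$ and $q=(b,(y_i',z_i')_i)$ near $\bar p$, put $g_i(p,q)=G(a,b;y_i,z_i')$. By (6),

$$g_i(p,q)(b-a)\le V(b)-V(a)\le g_i(q,p)(b-a),\qquad i=0,\dots,j.$$

Hence the vectors

$$n_i^+=g_i(q,p)-g_0(p,q),\qquad n_i^-=g_0(q,p)-g_i(p,q),\qquad i=1,\dots,j,$$

satisfy $n_i^\pm(b-a)\ge0$. They are continuous in $(p,q)$, and $n_i^\pm=\pm e_i$ at $(\bar p,\bar p)$.

Fix $l\le j$. Requiring the $u$-part of $\sum_i(\alpha_in_i^++n_i^-)$ to equal $e_l$ gives $j$ linear equations in $\alpha\in\mathbb R^j$. At $(\bar p,\bar p)$ their matrix is the identity and their solution is $(1,\dots,1)+e_l$. So for a small compact neighborhood $K$, the solution is continuous and positive on $K\times K$, for every $l$. Write the resulting vector as $(e_l,-\gamma_l(p,q))$. Its product with $b-a$ is non-negative, that is,

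$$u_l(b)\ge u_l(a)+\gamma_l(p,q)\,(w(b)-w(a))\quad\text{for all }p,q\in K.$$

If $j=m$, the last term is absent and the projection of $K$ is a single point. If $j<m$, Lemma 1 gives game values $\psi_l$ with $u_l=\psi_l(w)$ on the projection of $K$.

*Part (iv).* By B3, the set of all saddle-points has a countable base. For each member $O$ of the base, let $I_O=\{t:S(x(t))\cap O\neq\emptyset\}$. Only countably many points of a subset of $\mathbb R$ are isolated in it from the left or from the right. Discard these points for every $O$.

Let $t$ be a remaining point at which $\dot x(t)$ exists, and let $s\in S(x(t))$. There are $t_n\downarrow t$ and $s_n\in S(x(t_n))$ with $s_n\to s$. By (6),

$$\frac{V(x(t_n))-V(x(t))}{t_n-t}\to D_xL(x(t),s)\,\dot x(t).$$

By (i), including the Lipschitz property, $V(x(\cdot))$ has a right derivative at $t$. It must equal this limit. The same argument applies from the left. $\square$

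## B Proof of Theorem 2

**Proof of (a):** Fix $d$. For a solution $y$, let $\varphi(y)$ denote the inner minimum in (5). The Mangasarian–Fromovitz condition makes $KT(x,y)$ non-empty and compact. By linear programming duality,

$$\varphi(y)=\max_w\{D_xf\,d+D_yf\,w:\ D_xh_i\,d+D_yh_i\,w\ge0\ \text{ for all binding }i\}.$$

The vectors $w$ that satisfy these inequalities strictly are dense among those that satisfy them. For such $w$, the choice $y+tw$ is feasible at $x+td$ for small $t>0$. This gives the standard lower bound

$$\liminf_{t\downarrow0}\frac{V(x+td)-V(x)}{t}\ge\varphi(y)\quad\text{for all }y\in Y^*(x). \tag{8}$$

Choose $t_n\downarrow0$ along which the difference quotient tends to its upper limit. By C we may assume that solutions $y_n\in Y^*(x+t_nd)$ converge to some $y^*\in Y$. This point is feasible at $x$, and (8) shows that it is optimal. It suffices to prove that the upper limit is at most $\varphi(y^*)$.

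All derivatives below are evaluated at $(x,y^*)$, and $\lambda$ attains $\varphi(y^*)$. We use the following property of a differentiable quasi-concave function $g$:

$$g(y)>g(y^*)\quad\Longrightarrow\quad Dg(y^*)(y-y^*)\ge0. \tag{9}$$

Let constraint $i$ bind at $y^*$. Since $h_i(x+t_nd,y_n)\ge0$ and $h_i$ is continuously differentiable, for every $w$ we have

$$h_i(x,y_n+t_nw)\ge t_n(D_yh_i\,w-D_xh_i\,d)+o(t_n). \tag{10}$$

If $D_yh_i\,w>D_xh_i\,d$, then (9) and (10) give $D_yh_i(y_n+t_nw-y^*)\ge0$ for large $n$. Because $D_yh_i\ne0$, the number $D_yh_i\,w$ can be taken arbitrarily close to $D_xh_i\,d$. Hence $\liminf D_yh_i(y_n-y^*)/t_n\ge-D_xh_i\,d$. The Kuhn–Tucker equation now yields

$$\limsup\ D_yf\,(y_n-y^*)/t_n\le\lambda D_xh\,d. \tag{11}$$

Suppose that the upper limit of the difference quotient exceeds $\varphi(y^*)$. Since $V(x+t_nd)=f(x,y_n)+t_nD_xf\,d+o(t_n)$, there is $c>\lambda D_xh\,d$ such that $f(x,y_n)\ge V(x)+ct_n$ for large $n$.

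If $D_yf\ne0$, choose $w$ with $\lambda D_xh\,d<D_yf\,w<c$. Then $f(x,y_n-t_nw)>f(x,y^*)$ for large $n$. By (9), $D_yf(y_n-y^*)/t_n\ge D_yf\,w$, which contradicts (11).

If $D_yf=0$, the Mangasarian–Fromovitz condition forces $\lambda=0$, so $c>0$. It also provides one $w$ with $D_yh_i\,w>D_xh_i\,d$ for all binding $i$. By (10), $y_n+t_nw$ is feasible at $x$ for large $n$. Its payoff is at least $V(x)+ct_n+o(t_n)$, which is again a contradiction. $\square$

For part (b) we factor each function into a positive function and a concave one.

**Lemma 2.** *Let $Y\subset\mathbb R^n$ be open and convex, and let $g$ and $D_yg$ be continuous on $X\times Y$. Suppose that each $g(x,\cdot)$ is quasi-concave and somewhere non-negative, and that $D_yg\ne0$ wherever $g=0$. Then $g=\kappa\delta$, where $\kappa$ and $\delta$ are continuous, $\kappa>0$, and $\delta$ is concave in $y$.*

*Proof:* Every zero of $g(x,\cdot)$ is a limit of points where $g(x,\cdot)>0$, and also of points where $g(x,\cdot)<0$. So $U_x=\{y\in Y:g(x,y)>0\}$ is non-empty, open and convex. With the distance to the empty set equal to $+\infty$, put

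$$\delta(x,y)=\min\{1,\ \operatorname{dist}(y,\mathbb R^n\setminus U_x)-\operatorname{dist}(y,U_x)\}.$$

This function has the same sign as $g$. It is concave in $y$, because the signed distance of a convex set is the infimum of the signed distances of the half-spaces containing it.

To prove that $\delta$ is continuous, it suffices to show that $x\mapsto\mathbb R^n\setminus U_x$ and $x\mapsto\overline{U_x}$ are lower hemi-continuous with closed graphs. Lower hemi-continuity follows from the first sentence of the proof, since strict inequalities persist at nearby $x$. The first correspondence clearly has a closed graph. For the second, let $x_n\to x$ and $y_n\in\overline{U_{x_n}}$ with $y_n\to b$, and fix $\hat y\in U_x$. For $\tau\in(0,1)$ and large $n$ we have $\tau\hat y+(1-\tau)y_n\in U_{x_n}$. The limit $\tau\hat y+(1-\tau)b$ lies in $Y$ and has $g(x,\cdot)\ge0$, so it lies in $\overline{U_x}$. Letting $\tau\downarrow0$ gives $b\in\overline{U_x}$.

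Put $\kappa=g/\delta$ where $g\neq0$, and $\kappa=|D_yg|$ where $g=0$. It remains to check continuity when $(x_n,y_n)\to(x,y)$, with $g(x,y)=0$ and $g(x_n,y_n)\ne0$. Let $b_n$ be a point of the boundary of $U_{x_n}$ nearest to $y_n$. For large $n$ we have $|y_n-b_n|=|\delta(x_n,y_n)|\to0$, so $b_n\in Y$ and $g(x_n,b_n)=0$. Near $b_n$ the boundary is a regular level surface, so $y_n-b_n$ is parallel to $D_yg(x_n,b_n)$. The mean value theorem gives $|g(x_n,y_n)|/|y_n-b_n|\to|D_yg(x,y)|$. $\square$

**Proof of (b):** By Lemma 2, $h_i=\kappa_i\delta_i$ for $i=1,\dots,k$. Given $x$, the average $\hat y$ of the $k$ points in A4 has $\delta_i(x,\hat y)>0$ for all $i$. By concavity the same is true on the segment from $\hat y$ to a solution, except possibly at the solution. Each such point stays feasible at nearby parameters, so $V$ is lower semicontinuous. It is upper semicontinuous by C. Lemma 2 therefore also gives $f-V=\kappa_0\delta_0$.

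Let $Z$ be the disjoint union of $\mathbb R^k_+$, which indexes the constant schedules, and $X\times\mathbb R^k_+$, on which we set

$$\lambda_i(y,(x',\mu))=\mu_i\,\frac{\kappa_0(x',y)}{\kappa_i(x',y)}.$$

Condition B1 holds, and so does B3, because $Y$ and $Z$ are countable unions of compact sets. Moreover $L(x,y,(x,\mu))-V(x)=\kappa_0(\delta_0+\sum_i\mu_i\delta_i)$. Thus $(x,\mu)$ supports $x$ if and only if

$$\delta_0(x,y)+\sum_i\mu_i\delta_i(x,y)\le0\quad\text{for all }y\in Y. \tag{12}$$

The concave program of maximizing $\delta_0(x,\cdot)$ subject to $\delta_i(x,\cdot)\ge0$ has value $0$ and the Slater point $\hat y$. Hence some $\mu\ge0$ satisfies (12) (Rockafellar (1970, Theorem 28.2)). Evaluating (12) at $\hat y$ gives $\mu_i\le-\delta_0(x,\hat y)/\delta_i(x,\hat y)$. The same $\hat y$ serves at nearby parameters, so $\mu$ is locally bounded. Together with C, this proves B2.

By (4), every saddle-point gives a Kuhn–Tucker multiplier. Conversely, let $y^*\in Y^*(x)$ and $\lambda\in KT(x,y^*)$, and put $\mu_i=\lambda_i\kappa_i(x,y^*)/\kappa_0(x,y^*)$. The function $\delta_0(x,\cdot)$ vanishes at $y^*$ and is differentiable there, with gradient $D_yf/\kappa_0$. Likewise, if $\mu_i>0$, then $\delta_i(x,\cdot)$ vanishes at $y^*$ and has gradient $D_yh_i/\kappa_i$ there. The left side of (12) is therefore concave, with value and gradient zero at $y^*$. So (12) holds, $(x,\mu)$ supports $x$, and $\lambda(y^*,(x,\mu))=\lambda$. $\square$

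## C Proofs in Section 3

**Proof of Theorem 3:** Statement (c) implies (a), and (a) implies (b) by Theorem 1. Assume (b), with $N\neq\emptyset$; the empty case is trivial. Write $N=\bigcup_nK_n$, where each $K_n$ is compact and lies in a surface of codimension $j$. We construct the problem on $\mathbb R^m$ and then restrict it to $X$. For a directionally differentiable function $W$, put

$$J_W(x;d)=W'(x;d)+W'(x;-d).$$

*Step 1: a kink along one surface.* Fix $n$, and let $u=\psi(w)$ be the surface containing $K_n$. Affine functions are game values, and game values are preserved by linear substitutions. They are also preserved by:

- negation, by exchanging the players;
- sums, by playing the games separately;
- the maximum of two, by playing both games and letting the maximizer also choose which payoff counts.

So $W=\sum_{i\le j}|u_i-\psi_i(w)|$ is a game value. Let $H_n$ be the $j$-dimensional subspace $\{w=0\}$. For $x\in K_n$,

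$$J_W(x;d)\ge0\ \text{ for all }d,\qquad J_W(x;d)>0\ \text{ for }d\in H_n\setminus\{0\}. \tag{13}$$

The first inequality holds because $W\ge0=W(x)$. The second holds because $W(x+d)=\sum_i|u_i(d)|$ for $d\in H_n$.

*Step 2: removing the kinks outside $K_n$.* Extend the payoff of the game for $W$ bilinearly to the spaces $P_n$ and $Q_n$ of mixed strategies, and call it $M$. Its value is still $W$. Choose continuous strictly convex functions $c$ on $P_n$ and $\tilde c$ on $Q_n$. For example, take $c(p)=\sum_l2^{-l}(\int\xi_l\,dp)^2$, with $\{\xi_l\}$ dense in the unit ball of the continuous functions.

Let $\rho\ge0$ be a smooth function that is bounded, has bounded gradient, and vanishes exactly on $K_n$. Let $\chi\geq0$ be smooth, compactly supported, and equal to $1$ near $K_n$. Put

$$M_n(x,p,q)=\chi(x)M(x,p,q)-\rho(x)c(p)+\rho(x)\tilde c(q).$$

Both $M_n$ and $D_xM_n$ are bounded and continuous. The function $M_n$ is concave-convex in $(p,q)$, so it has a saddle-point for every $x$. Call its value $W_n$.

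For $x\notin K_n$ it is strictly concave-convex. The saddle-point is then unique, and $W_n$ is differentiable at $x$ by Theorem 1. Near $K_n$ we have $|W_n-W|\le\text{const}\cdot\rho$, and $\rho$ and $D\rho$ vanish on $K_n$. So $W_n$ has the same directional derivatives as $W$ on $K_n$, and satisfies (13) there.

*Step 3: summation.* Choose $\varepsilon_n>0$ with $\varepsilon_n(\sup|M_n|+\sup|D_xM_n|)\le2^{-n}$. On $P=\prod P_n$ and $Q=\prod Q_n$, define

$$\widetilde L(x,p,q)=\sum_n\varepsilon_nM_n(x,p_n,q_n).$$

This payoff satisfies B1–B3. Its saddle-points are exactly the sequences of saddle-points of the $M_n$, and its value is $V=\sum\varepsilon_nW_n$. For $x\notin N$ the saddle-point is unique, so $x\notin\Sigma_1$ and $V$ is differentiable at $x$.

By dominated convergence, $J_V=\sum\varepsilon_nJ_{W_n}$, and every term is non-negative. For $x\in K_n$, therefore, $J_V(x;d)>0$ for all non-zero $d\in H_n$. In particular $V$ is not differentiable at $x$.

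Moreover, $x\in\Sigma_j$ for *every* problem that satisfies B1–B3 and has value $V$. Otherwise $\dim E(x)<j$, so some non-zero $d\in H_n$ has the same product with all elements of $E(x)$, and (3) gives $J_V(x;d)=0$. Thus $\Sigma_1=\Sigma_j=N$ for $\widetilde L$.

*Step 4: a constrained problem with the same value.* Let $P^*(a)\times Q^*(a)$ be the saddle-points of $\widetilde L$ at $a$, and define $G$ from $\widetilde L$ as in Appendix A. Take

$$Y=\{(a,p):a\in\mathbb R^m,\ p\in P^*(a)\},\qquad f(x,(a,p))=V(a),\qquad h(x,(a,p))=(x-a,\ a-x).$$

The value of this problem is $V$. Let $Z$ be the disjoint union of the constant schedules and $\{(b,q):q\in Q^*(b)\}$. Let $\lambda((a,p),(b,q))$ consist of the positive and the negative part of $G(a,b;p,q)$, so that $\lambda h=G(a,b;p,q)(x-a)$. By (6), $(x,q)$ supports $x$ whenever $q\in Q^*(x)$. The graphs of $P^*$ and $Q^*$ over compact sets are compact, so B1–B3 hold. By Step 3, $N\subset\Sigma_j$.

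Finally, let $x\notin N$. Then $P^*(x)=\{p_x\}$, and $p_a\to p_x$ as $a\to x$ for any choice of $p_a\in P^*(a)$. Let $z$ support $x$, and let $\eta(y)\in\mathbb R^m$ be the first block of $\lambda(y,z)$ minus the second. Then

$$V(a)+\eta(a,p_a)(x-a)\le V(x)\quad\text{for all }a.$$

Letting $a\to x$ along each direction gives $\eta(x,p_x)=DV(x)$. Since $\eta(x,p_x)$ is the envelope gradient at $((x,p_x),z)$, we conclude that $x\notin\Sigma_1$. This proves (c). $\square$

**Proof of Theorem 4:** For necessity, Theorem 1(iii) reduces the matter to showing that a game value on $\mathbb R$ is semismooth. By the proof of Theorem 1(i), each of its one-sided derivatives is an envelope gradient at some saddle-point. The required one-sided continuity is then (7), with $d=\pm1$.

For sufficiency we use the theorem of Kryštof and Zajíček (2016) that every semismooth function on $\mathbb R$ is a difference of two lower-$C^1$ functions. A function is *lower-$C^1$* if it is locally of the form $\max_{s\in T}g(w,s)$, with $T$ compact and with $g$ and $D_wg$ continuous. We may take $T$ metrizable, by replacing it with its image in the space of $C^1$ functions on a smaller compact interval.

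Let $j=m$ in case (a) and $j=m-1$ in case (b). Write the given set as a countable union of compact sets $K_n$, each lying in one graph $u=\psi(w)$. Take the $K_n$ so small that near each of them $\psi_i=\alpha_i-\beta_i$, where $\alpha_i$ and $\beta_i$ are maxima of the above form. In case (a) these functions are constants. In Step 1, use instead

$$W=\sum_{i\le j}\max\{u_i+2\beta_i,\ 2\alpha_i-u_i\}=\sum_{i\le j}\big(|u_i-\psi_i|+\alpha_i+\beta_i\big).$$

Near $K_n$, this is the value of a game in which the minimizer has a single action. So (3) gives $J_W\ge0$. The second inequality in (13) holds as before, because $\alpha_i$ and $\beta_i$ depend only on $w$.

Carry out Steps 2 and 3, with $\chi$ supported in that neighborhood and $\tilde c=0$. The result is a problem $V(x)=\max_{p\in P}\widetilde L(x,p)$ with the required exceptional set. The space $P$ is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem there is a continuous surjection $\sigma:[0,1]\to P$. Put $Y=[0,1]$, $f(x,y)=\widetilde L(x,\sigma(y))$ and $h\equiv1$. This problem satisfies A1–A5 with the unique multiplier $0$, and it has the same value function and the same sets $E(x)$. $\square$
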